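\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\sX{{\mathsf X}}
\def\bE{{\mathbb E}}
\def\bP{{\mathbb P}}
\def\bR{{\mathbb R}}
\def\cI{{\mathcal I}}
\def\md{{\mathrm d}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{A one-sided proof of convergence for the nudged particle filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Akyildiz and M\'iguez that a particle filter with $N$ particles keeps its $L_p$ error rate $1/\sqrt N$, for all $p\ge1$, when up to $\sqrt N$ particles are displaced arbitrarily at each time step. The usual arguments combine a moment or concentration inequality with a perturbation bound for the ratio in Bayes' rule. We estimate one tail of the error at a time, and find that the random denominator can then be discarded. What remains is a chain of four elementary inequalities, one for each step of the algorithm. The proof invokes no external result and gives explicit constants.
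\end{abstract}

\section{Introduction}

\subsection{Background}

Particle filters approximate the conditional law of a hidden Markov process, given noisy observations, by a population of $N$ random samples. In the bootstrap particle filter (BPF) of \citet{gordon}, the samples are repeatedly propagated, weighted by their likelihoods and resampled. The nudged particle filter (NuPF) of \citet{am} also moves $M$ of the samples, normally towards higher likelihoods, and makes no correction to the weights. The main theorem of that paper (Theorem~1 there) states that the $L_p$ error is still of order $1/\sqrt N$ when $M\le\sqrt N$, however the samples are moved.

The original proof follows the classical induction for the BPF \citep{dmm,cd}, which rests on two tools. The Marcinkiewicz--Zygmund inequality controls the random draws. A perturbation bound for ratios controls the weighting step, through separate error estimates for the numerator and the denominator of Bayes' rule. A particularly compact form of this induction is presented by \citet[Chapter~11]{sst}, for $p=2$ and likelihoods bounded away from zero. It uses the ratio bound too, and needs a moment inequality to reach larger $p$. One can instead run the induction on tail probabilities, using Hoeffding's inequality together with a version of it for ratios; see \citet[Lemma~4]{dgmo} and \citet{dc}. A third route is to apply martingale inequalities to unnormalised particle measures and to estimate a ratio at the end \citep{dm}.

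Later work has treated nudging as a modification of the model \citep{gacm}. The perturbation theory of \citet{dmg} gives time-uniform bounds for such models, and error bounds for particle filters, under additional conditions that make the filter stable.

\subsection{Contribution}

We prove the theorem of \citet{am} under its original hypotheses. The argument is simpler than those above in two respects.

\begin{itemize}
\item \emph{There is no ratio to estimate.} Once the likelihood is scaled to be at most $1$, the denominator in Bayes' rule lies in $(0,1]$. Dividing a negative number by it can only move that number further below zero. We express a large error as the event that an estimate of a negative integral fails to be negative. The denominator then works in our favour, and we drop it.

\item \emph{There is no moment inequality to import.} The induction follows the expectation of a single bounded function, $\min\{1,e^{\sqrt N u}\}$, and the random draws are handled by $e^v\le 1+v+v^2$. The error is never decomposed into a sum of terms, and $p$ appears only in a final integration.
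\end{itemize}

Several ingredients are borrowed. Writing the event $\{A/B\ge a\}$ as a sign condition on $A-aB$ goes back at least to \citet{geary} and \citet{fieller}. The exponential moment calculation is the standard first step towards the inequalities of Bernstein and \citet{hoeffding}. The backward recursion for test functions is the Feynman--Kac semigroup \citep{dm}, and the bound $2M/N$ on the effect of nudging is that of \citet{am}. What we add is the observation that truncating the exponential lets the sign condition pass through every weighting step at no cost. We are not aware of an earlier proof along these lines.

\subsection{Organisation}

Sections~\ref{secModel} and~\ref{secNuPF} recall the model and the algorithm. Section~\ref{secAnalysis} states the theorem and some by-products of its proof, and Section~\ref{secConc} concludes. The whole proof of the theorem is in Appendix~\ref{apThm}. Appendix~\ref{apProp} deals with the by-products.

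\subsection{Notation}

The state space is $\sX\subset\bR^{d_x}$, and all functions and maps are taken to be measurable. We write $B(\sX)$ for the bounded real functions on $\sX$, with supremum norm $\|\cdot\|_\infty$, and $(f,\mu)=\int f\,\md\mu$. A Markov kernel $\tau$ acts on functions by $\tau f(x)=\int f(x')\tau(\md x'|x)$. For a real random variable $U$ we put $\|U\|_p=(\bE|U|^p)^{1/p}$. Finally, $[N]=\{1,\ldots,N\}$ and $\Gamma$ is Euler's gamma function.

\section{Background}\label{secModel}

A state-space model is specified by a prior $\pi_0$, Markov kernels $\tau_t$ on $\sX$ and observation densities $g_t(y_t|x)$, for $t\ge1$. We fix the observations $y_1,\ldots,y_T$, with $T<\infty$, and abbreviate $g_t(y_t|x)$ to $g_t(x)$. The predictive measures $\xi_t$ and the optimal filters $\pi_t$ are the probability measures determined by
\begin{equation}\label{eqFilter}
(f,\xi_t)=(\tau_tf,\pi_{t-1}),\qquad
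(f,\pi_t)=\frac{(fg_t,\xi_t)}{(g_t,\xi_t)},\qquad f\in B(\sX).
\end{equation}

\section{Nudged particle filter}\label{secNuPF}

The NuPF starts from $N$ independent samples $x_0^{(1)},\ldots,x_0^{(N)}$ of $\pi_0$. Given maps $\alpha_t^{y_t}:\sX\to\sX$, it performs four steps at each time $t\ge1$.
\begin{enumerate}
\item \emph{Sampling.} For $i\in[N]$, draw $\bar x_t^{(i)}$ from $\tau_t(\cdot|x_{t-1}^{(i)})$.
\item \emph{Nudging.} Select $\cI_t\subset[N]$. Put $\tilde x_t^{(i)}=\alpha_t^{y_t}(\bar x_t^{(i)})$ if $i\in\cI_t$, and $\tilde x_t^{(i)}=\bar x_t^{(i)}$ otherwise.
\item \emph{Weighting.} Form the probability measure $\tilde\pi_t^N\propto\sum_i g_t(\tilde x_t^{(i)})\,\delta_{\tilde x_t^{(i)}}$.
\item \emph{Resampling.} For $i\in[N]$, draw $x_t^{(i)}$ from $\tilde\pi_t^N$.
\end{enumerate}
In steps 1 and 4, the $N$ draws are independent and have the stated laws conditionally on everything generated before that step. The set $\cI_t$ may be random and may depend on the particles generated so far. The choice $\cI_t=\emptyset$ gives the BPF.

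Let $\xi_t^N$, $\tilde\xi_t^N$ and $\pi_t^N$ be the empirical measures of the particles $\bar x_t^{(i)}$, $\tilde x_t^{(i)}$ and $x_t^{(i)}$, respectively, each particle having mass $1/N$. The weighting step then reads
\begin{equation}\label{eqWeight}
(f,\tilde\pi_t^N)=\frac{(fg_t,\tilde\xi_t^N)}{(g_t,\tilde\xi_t^N)}.
\end{equation}

\section{Analysis}\label{secAnalysis}

\subsection{Convergence in $L_p$}

The only condition on the model is the one imposed by \citet{am}.

\begin{assumption}\label{asG}
For each $t\in[T]$, the function $g_t$ is bounded and strictly positive on $\sX$.
\end{assumption}

Under this assumption the deterministic numbers
\[
Z_0=1,\qquad Z_t=\prod_{s=1}^t\frac{(g_s,\xi_s)}{\|g_s\|_\infty}
\]
belong to $(0,1]$. Up to the scaling of the likelihoods, $Z_t$ is the evidence of the model.

\begin{thm}[\citealp{am}]\label{thmMain}
Let Assumption~\ref{asG} hold, let the maps $\alpha_t^{y_t}$ be arbitrary and suppose that $|\cI_t|\le M\le\sqrt N$ for all $t\in[T]$. Then, for all $t\in[T]$, $\varphi\in B(\sX)$ and $p\ge1$,
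\begin{equation}\label{eqMain}
\|(\varphi,\pi_t^N)-(\varphi,\pi_t)\|_p\le\frac{c_{t,p}\|\varphi\|_\infty}{\sqrt N},
\end{equation}
where the finite constant $c_{t,p}$ depends only on $t$, $p$ and $Z_t$.
\end{thm}

Appendix~\ref{apThm} contains the proof. It bounds $\bE\,\psi\big((f,\pi_t^N)\big)$ for $\|f\|_\infty\le1$, where $\psi(u)=\min\{1,e^{\sqrt Nu}\}$. This expectation dominates the probability that $(f,\pi_t^N)\ge0$. Undoing the resampling, weighting, nudging and sampling steps costs factors of $e$, $1$, $e^2$ and $e$, respectively, whatever the model and the value of $N$.

\subsection{Further error bounds}

Small changes to the argument give more information. None of the following is needed for Theorem~\ref{thmMain}.

\begin{prop}\label{propMore}
Let Assumption~\ref{asG} hold and let $t\in[T]$.
\begin{itemize}
\item[(i)] In Theorem~\ref{thmMain} one can take $c_{t,p}=4\big(4t+2+\Gamma(p+1)^{1/p}\big)/Z_t$.
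\item[(ii)] Suppose that, at every time step, each index is selected for nudging with probability $M/N$, independently of the other indices and of the past, where $M\le\sqrt N$. Then \eqref{eqMain} holds with $c_{t,p}=4\big(9t+2+\Gamma(p+1)^{1/p}\big)/Z_t$.
\item[(iii)] Suppose only that at most $M\le N$ particles are nudged at every time step. Then, for $\|\varphi\|_\infty\le1/4$ and $\delta>0$,
\[
\bP\left(Z_t\,|(\varphi,\pi_t^N)-(\varphi,\pi_t)|\ge\frac{2tM}{N}+\delta\right)
\le2\exp\left(-\frac{N\delta^2}{8t+4}\right).
\]
\end{itemize}
\end{prop}

These claims are proved in Appendix~\ref{apProp}. For comparison with (i), the recursion in Appendix~A of \citet{am} produces a constant no smaller than $2^tc_{0,p}/Z_t$, the factor $2$ at each step being the price of the ratio bound. Part (ii) covers their \emph{independent nudging} scheme, in which $|\cI_t|$ can exceed $\sqrt N$. Part (iii) and the Borel--Cantelli lemma give almost sure convergence whenever $M=o(N)$. For $M=0$, bounds of the type in (iii) are well known \citep{dm,dgmo}.

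\section{Conclusions}\label{secConc}

The Monte Carlo rate of the NuPF, and hence that of the BPF, can be obtained in every $L_p$ without estimating the random normalising constant. It is enough to know that, after scaling, this constant lies in $(0,1]$. Like the original theorem, the result concerns a finite time horizon. The factor $1/Z_t$ typically grows exponentially with $t$, and we have not addressed the time-uniform bounds that are available under stability assumptions.

\appendix

\section{Proof of Theorem~\ref{thmMain}}\label{apThm}

We first record three properties of the nondecreasing function $\psi(u)=\min\{1,e^{\sqrt Nu}\}$, $u\in\bR$.

\begin{lem}\label{lemPsi}
\leavevmode
\begin{itemize}
\item[(a)] If $0<z\le1$, then $\psi(u/z)\le\psi(u)$.
\item[(b)] If $|u-v|\le r/\sqrt N$, then $\psi(u)\le e^r\psi(v)$.
\item[(c)] If $U$ is the average of independent random variables $U_1,\ldots,U_N$ with values in $[-1,1]$, then $\bE\,\psi(U)\le e\,\psi(\bE U)$.
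\end{itemize}
\end{lem}

\begin{proof}
In (a), both sides equal $1$ if $u\ge0$, and $u/z\le u$ if $u<0$. Part (b) is immediate from the definition. For (c), the inequalities $e^v\le1+v+v^2$, for $|v|\le1$, and $1+v\le e^v$ give
\[
\bE\,\psi(U)\le\prod_{i=1}^N\bE\,e^{U_i/\sqrt N}
\le\prod_{i=1}^N\left(1+\frac{\bE U_i}{\sqrt N}+\frac1N\right)
\le e\cdot e^{\sqrt N\,\bE U},
\]
and we also have $\bE\,\psi(U)\le1\le e$.
\end{proof}

Multiplying $g_t$ by a positive constant changes neither the filter nor the algorithm, so we assume $\|g_t\|_\infty=1$ for all $t$. We show by induction on $t$ that
\begin{equation}\label{eqClaim}
\bE\,\psi\big((f,\pi_t^N)\big)\le e^{4t+1}\,\psi\big(Z_t\,(f,\pi_t)\big)
\qquad\text{whenever }\|f\|_\infty\le1.
\end{equation}
The case $t=0$ is (c). For $t\ge1$, put $h=\tau_t(fg_t)$, so that $\|h\|_\infty\le\|fg_t\|_\infty\le1$. Going backwards through the four steps of the algorithm,
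\begin{align*}
\bE\,\psi\big((f,\pi_t^N)\big)
&\le e\;\bE\,\psi\big((f,\tilde\pi_t^N)\big)
&&\text{resampling, by (c),}\\
&\le e\;\bE\,\psi\big((fg_t,\tilde\xi_t^N)\big)
&&\text{weighting, by (a) and \eqref{eqWeight},}\\
&\le e^3\,\bE\,\psi\big((fg_t,\xi_t^N)\big)
&&\text{nudging, by (b),}\\
&\le e^4\,\bE\,\psi\big((h,\pi_{t-1}^N)\big)
&&\text{sampling, by (c).}
\end{align*}
In the first and last lines, (c) is applied conditionally on everything generated before the step. In the third, moving at most $M$ particles changes the average of $fg_t$ by at most $2M/N\le2/\sqrt N$. By \eqref{eqFilter} we have $Z_{t-1}(h,\pi_{t-1})=Z_t(f,\pi_t)$, so the induction hypothesis for $h$ yields \eqref{eqClaim}.

Now let $\Delta=(\varphi,\pi_t^N)-(\varphi,\pi_t)$. By homogeneity we may take $\|\varphi\|_\infty=1/4$, so that $|\Delta|\le1/2$. For $0\le\varepsilon\le1/2$, the two functions $f=\pm\big(\varphi-(\varphi,\pi_t)\big)-\varepsilon$ satisfy
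\[
\|f\|_\infty\le1,\qquad(f,\pi_t)=-\varepsilon,\qquad(f,\pi_t^N)=\pm\Delta-\varepsilon.
\]
Since $\psi\ge\mathbf 1_{[0,\infty)}$, the bound \eqref{eqClaim} gives
\begin{equation}\label{eqTail}
\bP(|\Delta|\ge\varepsilon)\le2e^{4t+1}e^{-Z_t\sqrt N\varepsilon},
\end{equation}
which also holds for $\varepsilon>1/2$, as the event is then empty. Therefore
\[
\bE|\Delta|^p=\int_0^\infty p\,\varepsilon^{p-1}\,\bP(|\Delta|\ge\varepsilon)\,\md\varepsilon
\le\frac{2e^{4t+1}\,\Gamma(p+1)}{(Z_t\sqrt N)^p}.
\]
This is \eqref{eqMain} with $c_{t,p}=4\big(2e^{4t+1}\Gamma(p+1)\big)^{1/p}/Z_t$. \qed

\section{Proof of Proposition~\ref{propMore}}\label{apProp}

We keep the notation and normalisations of Appendix~\ref{apThm}. The derivation of \eqref{eqTail} used only that $\|\varphi\|_\infty\le1/4$.

(i) By \eqref{eqTail}, the variable $W=\max\{Z_t\sqrt N|\Delta|-(4t+2),\,0\}$ satisfies $\bP(W\ge r)\le e^{-r}$ for $r>0$. Hence $\bE W^p\le\Gamma(p+1)$, and $Z_t\sqrt N\|\Delta\|_p\le4t+2+\Gamma(p+1)^{1/p}$.

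(ii) By Lemma~\ref{lemPsi}(b), $\psi\big((fg_t,\tilde\xi_t^N)\big)\le e^{2|\cI_t|/\sqrt N}\psi\big((fg_t,\xi_t^N)\big)$. The two factors on the right are independent, and
\[
\bE\,e^{2|\cI_t|/\sqrt N}=\Big(1+\frac MN\big(e^{2/\sqrt N}-1\big)\Big)^N
\le\exp\Big(M\big(e^{2/\sqrt N}-1\big)\Big)\le e^{e^2-1}<e^7,
\]
because $e^{2x}-1\le(e^2-1)x$ on $[0,1]$. The nudging step thus costs $e^7$ instead of $e^2$. So \eqref{eqClaim} and \eqref{eqTail} hold with $9t$ in place of $4t$, and we conclude as in (i).

(iii) The event is empty if $\delta>1/2$, so let $\delta\le1/2$. Repeat Appendix~\ref{apThm} with $\psi(u)=\min\{1,e^{\lambda Nu}\}$, where $0<\lambda\le1$. Property (a) is unchanged, nudging costs $e^{2\lambda M}$, and the calculation in (c) gives the factor $e^{\lambda^2N}$. In place of \eqref{eqTail} we obtain
\[
\bP(|\Delta|\ge\varepsilon)\le2\exp\big((2t+1)\lambda^2N+2t\lambda M-\lambda NZ_t\varepsilon\big),\qquad\varepsilon\ge0.
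\]
Take $\varepsilon=(2tM/N+\delta)/Z_t$ and $\lambda=\delta/(4t+2)$. \qed

\end{document}
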